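\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem*{MainRestated}{Theorem \ref{thm:main}}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of Value Fragility for Tradeoff Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An AI system can care about everything that humans care about and still do harm by weighing those things differently. Cross, Cymbalista, Harwood, and Faustino made this precise. When the feasible attribute states are bounded, some continuous proxy that strictly increases in every attribute is $\eta$-catastrophic exactly when some point of the Pareto frontier has human value at most $\eta$. Their proof recovers the proxy from a hypersurface that takes several pages to build. In this paper, we give a proxy by one formula and verify its monotonicity with one inequality. The resulting proof adds no hypotheses and uses only elementary facts about compactness and expectation.
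\end{abstract}

\section{Introduction}\label{sec:introduction}
When we hand a task to a powerful optimizer, we must tell it what we value. One way to fail is to leave something out. It is tempting to hope that a complete list would be enough, so that an agent who wants more of everything on the list would be safe to deploy.

\citet{cross2026} determined when this hope fails. Their Theorem 6.1 says that such an agent can be guaranteed to drive human value down to $\eta$ or below if and only if the Pareto frontier contains a point worth at most $\eta$ to the humans. Nearly all of the proof goes into one geometric step: given a Pareto optimal point of a compact set, find a continuous, strictly increasing function on $\R^n$ whose only maximizer in the set is that point. The set need not be convex or have a regular boundary.

In this paper, we carry out that step directly. Let $a(s)$ measure how far $s$ exceeds what is feasible, and let $b(s)$ measure how far $s$ falls short of the chosen point. Then
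$$V(s) = e^{s_1+\dots+s_n}\,a(s) - e^{-(s_1+\dots+s_n)}\,b(s)$$
is a function of the required kind. With it, the whole theorem can be proved from the definitions in about a page.

\subsection{Section Rundown}
Section \ref{sec:related} reviews the existing proof and the sources of our ingredients. Section \ref{sec:scenario} recalls the model. Section \ref{sec:attributes} states the main theorem, explains the formula, and works through an example. Section \ref{sec:other} briefly treats the remaining theorems of \citet{cross2026}, which the main theorem does not depend on. Full proofs of the theorems are in Appendix \ref{sec:proofs}.

\section{Related Work}\label{sec:related}
The thesis that human value is fragile goes back to \citet{yudkowsky2009}. \citet{zhuang2020} formalize it for proxies that omit attributes, and \citet{cross2026} treat proxies that keep all of them. The model, the three theorems, and the corollary below are due to Cross et al. Theirs is the only earlier proof of the main theorem that we know of. We keep its outline: necessity follows a maximizing sequence, and sufficiency comes from a proxy with a unique maximizer. Our contribution is the construction of that proxy.

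In multiobjective optimization, finding a function that selects a given Pareto optimal point is called scalarization. \citet{soland1979} selects any such point with a strictly increasing function, but adds constraints to the feasible set. Reference point and Chebyshev functions \citep{miettinen1999} need no added constraints, but are only guaranteed to increase when all coordinates increase together. \citet[Section 3.2]{bokrantz2017} summarize the gap between this weaker monotonicity and the kind needed here, which they call ``strongly increasing.'' The usual repair is to add a small linear term \citep{steuer1983}, and Section \ref{sec:example} shows why it cannot reach every point.

More general tools also exist. \citet{gerth1990} build monotone functions from separating sets, and \citet[Corollary 3]{weidner2017} states that a point optimizes a continuous, strictly increasing function exactly when a suitable separating set exists. The proof of Cross et al.\ can be read as constructing such a set. \citet{evren2021} extend continuous, strictly increasing functions from a compact set to the whole space, given a function on the compact set to start from. We use none of these results.

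The ingredients of our formula are familiar. The function $b$ is the shortfall from a reference point used in goal programming. The function $a$ is the distance to a dominated region, and a signed variant appears in \citet[Equation 4.3]{bokrantz2017}. Subtracting one distance from another is the idea behind the oriented distance of \citet{hiriart1979}, which \citet{zaffaroni2003} applies to scalarization. The step that we have not seen elsewhere is to weight these two particular distances so that their difference becomes strictly increasing.

\section{Alignment Scenario}\label{sec:scenario}
The world states form a nonempty standard Borel space $X$. A value function is a Borel measurable map from $X$ to an interval of $\R$. We write $f$ for the human value function and $g$ for the agent's, and both are bounded in every result below. A prior is a probability distribution on $X$ with full support.

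\begin{Definition}\label{def:optimizer}
An \textbf{optimizer} $\Omega$ assigns a distribution $\Omega_k(g,p)$ on $X$ to each optimizing power $k \geq 0$, target value function $g$, and prior $p$, in such a way that:
\begin{enumerate}
    \item $\Omega_0(g,p) = p$;
    \item $\E_{\Omega_k(g,p)}[g]$ is nondecreasing in $k$;
    \item $\Pr_{\Omega_k(g,p)}[g > M] \to 1$ as $k \to \infty$, for every $M < \sup g$;
    \item $\E_{\Omega_k(g,p)}[g] \to \sup g$ as $k \to \infty$.
\end{enumerate}
\end{Definition}

Each property concerns a single pair $(g,p)$, so an optimizer can be specified one pair at a time.

\begin{Definition}
Let $\inf f \leq \eta < \sup f$. We call $g$ \textbf{$\eta$-catastrophic} for $f$ if every prior $p$ and every optimizer $\Omega$ satisfy
$$\limsup_{k \to \infty} \E_{\Omega_k(g,p)}[f] \leq \eta.$$
When $\eta = \inf f$, we simply call $g$ \textbf{catastrophic} for $f$.
\end{Definition}

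Throughout the paper, $\eta$ lies in the range $[\inf f, \sup f)$ on which this notion is defined.

\section{Attributes Framework}\label{sec:attributes}
In this framework, the humans and the agent want more of the same finitely many attributes, but may disagree about how to exchange one for another.

\subsection{Instantiation}
For $s, t \in \R^n$, write $s \preceq t$ if $s_i \leq t_i$ for all $i$, and $s \prec t$ if also $s \neq t$. A function $V : \R^n \to \R$ is \textbf{strictly increasing} if $s \prec t$ implies $V(s) < V(t)$. This is the same as being strictly increasing in each coordinate.

A Borel measurable map $L : X \to \R^n$ records the attributes of each world state. Its image $S = L(X)$ is the set of feasible attribute states. Human value is $f = U \circ L$, where $U : \R^n \to \R$ is continuous and strictly increasing.

\begin{Definition}
A \textbf{tradeoff proxy} for $f$ is a function $g = V \circ L$, where $V : \R^n \to \R$ is continuous and strictly increasing.
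\end{Definition}

\subsection{Existence of Catastrophic Proxies}
The theorem is stated in terms of the Pareto frontier of the closure of $S$.

\begin{Definition}
Let $K = \cl(S)$. The set $\Xi$ of \textbf{optimizing states} consists of the points $s \in K$ for which no $r \in K$ has $s \prec r$.
\end{Definition}

\begin{Theorem}[Cross et al., Theorem 6.1]\label{thm:main}
Suppose that $S$ is bounded. Then $f = U \circ L$ has an $\eta$-catastrophic tradeoff proxy if and only if $U(s^*) \leq \eta$ for some $s^* \in \Xi$.
\end{Theorem}

Appendix \ref{sec:mainProof} contains the complete proof.

\medskip
\noindent\textit{Sketch of Proof:}
For necessity, an optimizer can follow a maximizing sequence whose attributes converge, and the limit lies in $\Xi$. For sufficiency, we need a $V$ whose only maximizer on $K$ is $s^*$. Writing $u^+ = \max(u,0)$, define
$$a(s) = \min_{r \in K} \sum_i (s_i - r_i)^+, \qquad b(s) = \sum_i (s_i^* - s_i)^+, \qquad w(s) = e^{s_1 + \dots + s_n},$$
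and take $V = wa - b/w$. On $K$ the first term vanishes, and the second singles out $s^*$. Neither $wa$ nor $-b/w$ can fall along a step $s \prec t$. The first rises unless $t$ lies below a point of $K$, and the second rises unless $s$ lies above $s^*$. Since $s^*$ is Pareto optimal, the two exceptions never occur together.

\medskip
Applying the formula a second time gives the condition for total catastrophe. We exclude the case of a single feasible attribute state, where $f$ is constant and catastrophe is undefined.

\begin{Corollary}[Cross et al., Corollary 6.1]
Suppose that $S$ is bounded and has at least two points. Continuous, strictly increasing $U$ and $V$ with $V \circ L$ catastrophic for $U \circ L$ exist if and only if some $s^* \in K$ is comparable under $\preceq$ to no other point of $K$.
\end{Corollary}

\begin{proof}
($\Longrightarrow$) Theorem \ref{thm:main} gives a point $s^* \in \Xi$ that minimizes $U$ on $K$. As $U$ is strictly increasing, no $r \in K$ has $r \prec s^*$ either.

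($\Longleftarrow$) Lemma \ref{lem:formula} gives a function $V$ for $(K, s^*)$ and a function $W$ for $(-K, -s^*)$. Then $U(s) = -W(-s)$ is continuous and strictly increasing, and $s^*$ is its only minimizer on $K$. Apply Lemma \ref{lem:concentration} with $\eta = U(s^*)$.
\end{proof}

\subsection{Discussion}
The original construction begins by characterizing the level hypersurfaces of strictly increasing functions. It then slices the orthant above $s^*$ into simplices, measures the distance from each simplex to $S$, and modifies that distance twice to obtain a continuous, strictly increasing radius. The simplices are thickened by this radius, and the boundary of their union is shown to contain no two comparable points and to meet every diagonal line exactly once. Finally, $V$ is defined implicitly from that boundary.

Lemma \ref{lem:formula} replaces all of these steps. The distance to the feasible set enters only through $a$, which is continuous and nondecreasing by its form. Strictness comes from the weight $w$, so no flat pieces have to be located and removed.

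\subsection{Example}\label{sec:example}
In the spirit of the restaurant example of Cross et al., let $s_1$ measure meals served and $s_2$ customer satisfaction, and take
$$S = K = \{s \in \R^2 : 0 \leq s_2 \leq 1,\ 0 \leq s_1 \leq 1 - s_2^2\}, \qquad U(s) = s_1 + 2s_2.$$
The optimizing states are $(1-y^2, y)$ for $0 \leq y \leq 1$. Along this curve, human value rises from $1$ at $s^* = (1,0)$ to its maximum of $2$. On $K$, our formula reads
$$V(s) = -(1-s_1)\,e^{-s_1-s_2},$$
which gives a $1$-catastrophic proxy. This expression alone would be flat on the line $s_1 = 1$. The term $wa$ supplies the missing increase: for $0 \leq y \leq 1/2$ we have $a(1,y) = y^2$, and so $V(1,y) = y^2 e^{1+y}$.

No concave, strictly increasing $W : \R^2 \to \R$ selects this $s^*$. Concavity gives $W(1,y) \geq W(s^*) + cy$ for $y \in [0,1]$, where $c = W(1,1) - W(s^*) > 0$. It also gives a Lipschitz constant $C$ near $s^*$. Hence $W(1-y^2,y) \geq W(s^*) + cy - Cy^2 > W(s^*)$ for small $y > 0$. In particular, neither weighted sums nor Chebyshev functions with an added linear term could prove the theorem.

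\section{Finite and Continuous Frameworks}\label{sec:other}
The other two frameworks of Cross et al.\ limit how often the agent and the humans disagree. We include them because their theorems follow quickly from the same tools.

\subsection{Instantiation}
Fix $\alpha, \beta \in (0,1)$. In the finite framework, $X$ is finite and value functions map into $[0,1]$. An \textbf{F-proxy} for $f$ is a value function that differs from $f$ on at most $\beta|X|$ states.

In the continuous framework, $X = [0,1]^n$ and value functions are continuous maps onto $[0,1]$. Given a probability density $p_S$ on $X$, a \textbf{C-proxy} for $f$ is a value function $g$ with $\Pr_{p_S}[|g - f| > \alpha] < \beta$.

\subsection{Existence of Catastrophic Proxies}
The two finite theorems of Cross et al.\ combine into one statement.

\begin{Theorem}[Cross et al., Theorems 4.1 and 4.2]\label{thm:finite}
In the finite framework, suppose that $f$ takes at least two values below $1$ and equals $1$ on exactly $m \geq 0$ states. Then $f$ has a catastrophic F-proxy if and only if $\beta \geq (m+1)/|X|$.
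\end{Theorem}

\begin{Theorem}[Cross et al., Theorem 5.1]\label{thm:continuous}
In the continuous framework, every value function has a catastrophic C-proxy.
\end{Theorem}

Both are proved in Appendix \ref{sec:otherProofs}, using the original idea of placing a spike at a worst state.

\section{Discussion}
The main theorem rests on one observation about order: no step $s \prec t$ fits between a Pareto optimal point and a point of $K$. The formula turns that observation into a proxy without any analysis of the shape of the frontier.

It also describes every set that such a proxy can select. For a nonempty compact $Z \subseteq \Xi$, replace $b(s)$ by $\min_{z \in Z} \sum_i (z_i - s_i)^+$. The proof of Lemma \ref{lem:formula}, with a point of $Z$ in place of $s^*$, then gives a continuous, strictly increasing $V$ whose maximizers on $K$ are exactly $Z$. Conversely, the maximizers of any such $V$ form a nonempty compact subset of $\Xi$.

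Like the original argument, ours establishes existence only. The proxy is tailored to $K$ and $s^*$, and the formula does not tell us whether training is likely to produce it.

\appendix
\section{Proofs of Results}\label{sec:proofs}
\subsection{Attributes Framework Proofs}\label{sec:mainProof}
The first lemma constructs the proxy.

\begin{Lemma}\label{lem:formula}
Let $K \subset \R^n$ be compact, and let $s^* \in K$ be such that no $r \in K$ has $s^* \prec r$. Put
$$a(s) = \min_{r \in K} \sum_i (s_i - r_i)^+, \qquad b(s) = \sum_i (s_i^* - s_i)^+, \qquad w(s) = e^{s_1 + \dots + s_n}.$$
Then $V = wa - b/w$ is continuous and strictly increasing on $\R^n$, and $s^*$ is its only maximizer on $K$.
\end{Lemma}

\begin{proof}
Each sum is $1$-Lipschitz in $s$ for the $\ell^1$ norm, so $a$ and $b$ are too, and $V$ is continuous. Both $a$ and $b$ are nonnegative. We have $b(s) = 0$ exactly when $s^* \preceq s$. Since the minimum is attained, we have $a(s) = 0$ exactly when $s \preceq r$ for some $r \in K$.

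Let $s \prec t$. Then $a(s) \leq a(t)$ and $b(t) \leq b(s)$, so
$$V(t) - V(s) \;\geq\; \bigl(w(t) - w(s)\bigr)\,a(t) + \left(\frac{1}{w(s)} - \frac{1}{w(t)}\right) b(s).$$
Both coefficients are positive. If $a(t)$ and $b(s)$ were both zero, then $s^* \preceq s \prec t \preceq r$ for some $r \in K$, contrary to the choice of $s^*$. Hence $V(t) > V(s)$.

For $s \in K$ we have $a(s) = 0$, so $V(s) = -b(s)/w(s) \leq 0$. Equality means $s^* \preceq s$, which for $s \in K$ means $s = s^*$.
\end{proof}

The second lemma passes from a unique maximizer to catastrophe. It corresponds to Lemma A.4 of Cross et al., and we prove it without assuming monotonicity.

\begin{Lemma}\label{lem:concentration}
Let $L : X \to \R^n$ be bounded and Borel measurable, and let $U$ and $V$ be continuous on $K = \cl(L(X))$. If $s^*$ is the only maximizer of $V$ on $K$ and $U(s^*) \leq \eta$, then $g = V \circ L$ is $\eta$-catastrophic for $f = U \circ L$.
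\end{Lemma}

\begin{proof}
Since $L(X)$ is dense in $K$, we have $\sup g = V(s^*)$. Fix $\epsilon > 0$. The compact set $\{s \in K : U(s) \geq \eta + \epsilon\}$ omits $s^*$, so $V$ is bounded on it by some $M < \sup g$. Thus $f < \eta + \epsilon$ wherever $g > M$, and for every prior and optimizer,
$$\E_{\Omega_k(g,p)}[f] \;\leq\; \eta + \epsilon + (\sup f - \eta) \Pr_{\Omega_k(g,p)}[g \leq M].$$
The last term tends to $0$ by property 3, as $f$ is bounded. Take the limit superior, and then let $\epsilon \to 0$.
\end{proof}

\begin{MainRestated}
Suppose that $S$ is bounded. Then $f = U \circ L$ has an $\eta$-catastrophic tradeoff proxy if and only if $U(s^*) \leq \eta$ for some $s^* \in \Xi$.
\end{MainRestated}

\begin{proof}
($\Longrightarrow$) Let $g = V \circ L$ be an $\eta$-catastrophic tradeoff proxy, and fix a prior $p$. Choose states $x_1, x_2, \dots$ with
$$\E_p[g] \leq g(x_1) \leq g(x_2) \leq \cdots \qquad \text{and} \qquad g(x_j) \to \sup g.$$
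If $g$ attains its supremum, a constant sequence will do. Otherwise $\E_p[g] < \sup g$, and again such a sequence exists. By passing to a subsequence, we may assume that $L(x_j)$ converges to a point $s^*$ of the compact set $K$.

Let $\Omega_0(g,p) = p$, and for $k > 0$ let $\Omega_k(g,p)$ be the point mass at $x_{\lceil k \rceil}$. The displayed conditions give properties 2--4 of Definition \ref{def:optimizer}. The same recipe, without the subsequence, defines $\Omega$ for every other target and prior.\footnote{Unbounded targets cause no difficulty. The recipe works for any target $h$ with $\E_p[h] < +\infty$. If $\E_p[h] = +\infty$, take $\Omega_k(h,p)$ to be $p$ conditioned on $\{h > k\}$ for $k > 0$. This covers every pair for which $\E_p[h]$, and hence Definition \ref{def:optimizer}, has a meaning.}

By continuity, $V(s^*) = \sup g = \max_K V$. As $V$ is strictly increasing, this forces $s^* \in \Xi$. Finally, since $g$ is $\eta$-catastrophic,
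$$U(s^*) = \lim_{j \to \infty} f(x_j) = \lim_{k \to \infty} \E_{\Omega_k(g,p)}[f] \leq \eta.$$

($\Longleftarrow$) Apply Lemma \ref{lem:formula} to $K = \cl(S)$ and $s^*$. The resulting $g = V \circ L$ is a tradeoff proxy, and it is $\eta$-catastrophic by Lemma \ref{lem:concentration}.
\end{proof}

\subsection{Finite and Continuous Framework Proofs}\label{sec:otherProofs}
In both frameworks, we may regard $X$ as a compact subset of a Euclidean space on which all value functions are continuous. Lemma \ref{lem:concentration}, with $L$ the identity, then shows that $g$ is catastrophic whenever it has a unique maximizer and that state minimizes $f$.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
($\Longrightarrow$) Let $g$ be a catastrophic F-proxy. The point mass optimizer above may use the constant sequence at any maximizer of $g$, so every maximizer of $g$ minimizes $f$. In particular, $g < 1$ on the $m$ states where $f = 1$. Now take a maximizer $y$ of $g$ and a state $z$ with $\min f < f(z) < 1$. Then $f(y) < f(z) < 1$, while $g(y) > g(z)$. So there is a further disagreement at $y$ or $z$, and $\beta|X| \geq m+1$.

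($\Longleftarrow$) Obtain $g$ from $f$ by lowering the $m$ states of value $1$ to $0$ and raising one minimizer of $f$ to $1$. This changes $m+1$ values, and that minimizer is the only maximizer of $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:continuous}]
Choose $z$ with $f(z) = 0$ and, by continuity, $y \neq z$ with $f(y) \leq \alpha$. Since $p_S$ is a density, there is a radius $0 < \delta \leq \|y - z\|$ for which the ball around $z$ has probability less than $\beta$. Define
$$g(x) = \max\left\{0,\ f(x) - \alpha,\ 1 - \frac{\|x - z\|}{\delta}\right\}.$$
This is a continuous map into $[0,1]$ with $g(y) = 0$ and $g(z) = 1$, and it is onto because $X$ is connected. Outside the ball, $0 \leq f - g \leq \alpha$, so $g$ is a C-proxy. Its only maximizer is $z$, so it is catastrophic.
\end{proof}

\end{document}
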